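\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\refl}{\mathrm{ref}}
\newcommand{\Gau}{\mathrm{Gauss}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\LARGE\bfseries Symmetry Testing with Ordinal Patterns under Gaussian Long Memory: A Sharp Resonance Threshold\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

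\begin{abstract}
We determine how far the ordinal pattern symmetry tests of Betken, Micali and Ruiz Mar\'in extend to long memory, for any fixed pattern length $d\ge3$. Consider the stationary Gaussian series whose spectral density is comparable to a given positive function with finitely many poles of power order. We define an index $\kappa$ from the additive relations between the poles. The test keeps its asymptotic level for all these series and all admissible bandwidths if and only if $\kappa>1$. If $\kappa<1$, it rejects the true hypothesis with probability tending to one, and no test of any kind can detect all squared asymmetries of a small multiple of $n^{-\kappa}$. This rate is sharp. When the decisive relation has even length at least six, the results for $\kappa<1$ exclude finitely many values of one correlation. For a single cycle, the critical memory exponent of the reversibility test is Thomae's function of the frequency.
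\end{abstract}

\section{Introduction}

A stationary centered Gaussian sequence has the same law when it is read backwards or turned upside down. Evidence against either symmetry therefore rules out a large family of models. Such evidence is often sought in financial and physiological records, where long memory is a common modeling assumption. One then needs to know whether long memory alone can cause a rejection.

Ordinal patterns \cite{BP} turn these symmetries into finitely many equations. Fix $d\ge3$ and let $\Pi(\bm x)\in\mathcal S_d$ be the vector of ranks of $\bm x\in\R^d$, with ties broken by position. For a stationary series put $\bm X_t=(X_t,\dots,X_{t+d-1})$ and $p(\sigma)=\PP(\Pi(\bm X_t)=\sigma)$. Time reversal and reflection act by
\[
\sigma^{\rev}=(\sigma_d,\dots,\sigma_1),\qquad \sigma^{\refl}=(d+1-\sigma_1,\dots,d+1-\sigma_d).
\]
Let $\G_{\rev}$, $\G_{\refl}$ and $\G_{\Gau}$ be the partitions of $\mathcal S_d$ into orbits of the first map, of the second, and of the group generated by both. For $\G$ one of these partitions, the hypothesis is
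\[
\mathcal H_0:\quad p\text{ is constant on every block of }\G .
\]
Betken, Micali and Ruiz Mar\'in \cite{BMR} test $\mathcal H_0$ with a degenerate $U$-statistic, calibrated by a kernel estimator of a long-run covariance. They derive its null distribution under strong mixing and name long-range dependence as a direction for future work. A Gaussian sequence with a spectral pole of power order is not strongly mixing \cite{HS}, so their theorem does not apply to it.

We show that, for Gaussian models, the decay rate of the correlations does not decide whether the test works. It can work when correlations decay logarithmically, and it can fail when they decay almost like $j^{-1/3}$. What matters is whether the frequencies of the poles add up to zero in an asymmetric way. Table~\ref{tab} gives the answer for one cycle.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\textbf{Frequency $\omega/2\pi\in(0,1/2)$} & $\G_{\rev}$ and $\G_{\Gau}$ & $\G_{\refl}$\\ \hline
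irrational & $0$ & $0$\\
$a/q$ in lowest terms, $q$ odd & $1/q$ & $1/q$\\
$a/q$ in lowest terms, $q$ even & $1/q$ & $0$
\end{tabular}
\caption{The critical exponent $D^*$ for a Gaussian series with spectral density comparable to $|\lambda-\omega|^{D-1}+|\lambda+\omega|^{D-1}$, $0<D<1$. The rejection probability tends to the nominal level if $D>D^*$ and to one if $D<D^*$. For even $q\ge6$, the second statement excludes at most $q/2-2$ values of the lag-one correlation of the increments.}
\label{tab}
\end{table}

Here is a heuristic for $q=3$. A sample of length $n$ contains a wave of period three, with amplitude about $n^{-D/2}$ and a nearly frozen phase. Three repeated values form a sawtooth, which rises twice and falls once, or the other way round. Both orientations are equally likely, so $\mathcal H_0$ holds, but each sample favors one of them. The effect on pattern frequencies is cubic in the amplitude, and $n^{-3D/2}$ exceeds $n^{-1/2}$ when $D<1/3$.

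The closest earlier results on ordinal patterns are those of Sinn and Keller \cite{SK} and Betken et al.\ \cite{B+}; see also \cite{NS}. They concern Gaussian series whose long memory, or that of their increments, sits at frequency zero. In particular, \cite[Remark 3.14]{B+} notes that a stationary Gaussian series of this kind has a central limit theorem at rate $\sqrt n$. There the patterns are functions of short-memory Gaussian increments. This property is lost under non-monotone transformations and under cyclical memory, both of which we allow for the reversibility test. The general theorems of \cite{BM,A94} do not cover these cases, since the functions involved can have Hermite rank one.

It is known that nonlinear functions move spectral poles to sums of their frequencies, and that this can change the limit theory \cite{R,OOV,A00,ILRS}. Spectral central limit theorems for functions of several consecutive Gaussian variables appear in \cite{HoSun}. We build on these ideas. Our contribution is to identify which sums of frequencies a symmetry contrast cancels, to show that the remaining ones survive for ordinal patterns, and to derive from them a lower bound for all tests.

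Section~\ref{sec:main} states the results. Theorem~\ref{thm:valid} gives the range of validity, Theorem~\ref{thm:fail} the failure beyond it, and Theorem~\ref{thm:minimax} the optimal detection rate. Section~\ref{sec:ex} treats standard models and Section~\ref{sec:out} lists open points. The proofs are in the appendices.

\subsection*{Notation}
We write $\T=\R/2\pi\mathbb Z$, and $|\lambda|$ for the distance from $\lambda\in\T$ to $0$. Integrals and convolutions on $\T$ use the uniform probability measure. The relation $u\asymp v$ means $cv\le u\le Cv$, where $c,C$ are positive constants that may change from line to line. Throughout, $(Y_t)$ is a nonzero, centered, stationary Gaussian sequence with spectral density $f$ and covariances $r(j)=\int e^{ij\lambda}f(\lambda)\,d\lambda$. Its finite covariance matrices are then nonsingular. We put $\varrho=\mathrm{Corr}(Y_1-Y_0,Y_2-Y_1)$.

\section{Main Results}\label{sec:main}

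\subsection{Test Statistic}
Let $\hat p_n\in\R^{\mathcal S_d}$ be the empirical distribution of $\Pi(\bm X_1),\dots,\Pi(\bm X_n)$. Let $\bm Q$ be the orthogonal projection that subtracts from a vector its mean on each block of $\G$. We call the vectors in its range \emph{contrasts}. The population asymmetry of \cite{BMR} is $-D_2(\G)=\|\bm Qp\|^2$, and their statistic is
\[
\hat D_2(\G)=\|\hat p_n-\bm Q\hat p_n\|^2-S_n^d,
\]
where $S_n^d$ is the proportion of pairs $s<t$ with $\Pi(\bm X_s)=\Pi(\bm X_t)$. Since $n\|\hat p_n\|^2=1+(n-1)S_n^d$,
\begin{equation}\label{eq:T}
n\hat D_2(\G)=1-S_n^d-T_n,\qquad T_n:=n\|\bm Q\hat p_n\|^2 .
\end{equation}
Let $\bm Z_t$ be the image under $\bm Q$ of the indicator vector of $\Pi(\bm X_t)$. On contrasts, the covariance estimator of \cite{BMR} is
\begin{equation}\label{eq:hac}
\hat{\bm\Sigma}_n=\frac1n\sum_{s,t=1}^n k\Big(\frac{s-t}{\gamma_n}\Big)\bm Z_s\bm Z_t^\top .
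\end{equation}
In this notation their limit law is that of $1-\|p\|^2-\|\bm W\|^2$ with $\bm W\sim\mathcal N(\bm 0,\bm\Sigma)$. For $\alpha\in(0,1)$ let $c_\alpha(\bm\Sigma)$ be the $(1-\alpha)$-quantile of $\|\bm W\|^2$. Estimating $\|p\|^2$ by $S_n^d$ and $\bm\Sigma$ by $\hat{\bm\Sigma}_n$ gives what we call \emph{the test}: reject $\mathcal H_0$ when $T_n>c_\alpha(\hat{\bm\Sigma}_n)$.

The following assumption is in force throughout. It covers the Bartlett, Parzen and quadratic spectral kernels.

\begin{assumption}\label{ass:k}
We have $k(x)=\int_\R e^{i\xi x}\psi(\xi)\,d\xi$ for an even probability density $\psi(\xi)\le C/(1+\xi^2)$. The bandwidth is \emph{admissible}, meaning that $\gamma_n\to\infty$ and $\gamma_n/n\to0$.
\end{assumption}

\subsection{Limiting Distribution}

\begin{assumption}\label{ass:model}
If $\G=\G_{\rev}$, then $X_t=\Theta(Y_t,\varepsilon_t)$, where $\Theta$ is measurable, $(\varepsilon_t)$ is a real i.i.d.\ sequence independent of $Y$, and $\bm X_0$ almost surely has no ties. For the other two partitions, $X_t=\Theta(Y_t)$ with $\Theta$ strictly increasing.
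\end{assumption}

Assumption~\ref{ass:model} implies $\mathcal H_0$. To describe the memory of $Y$, take a finite set of poles $\Lambda=-\Lambda\subset\T$ and exponents $D(\nu)=D(-\nu)\in(0,1)$, and set
\[
w_\nu(\lambda)=|\lambda-\nu|^{D(\nu)-1},\qquad w=1+\sum_{\nu\in\Lambda}w_\nu .
\]
A smaller exponent means longer memory.

\begin{definition}
A \emph{resonance} is a tuple $(\nu_1,\dots,\nu_m)$ of nonzero poles, with repetitions allowed, which has sum zero in $\T$ and is not a rearrangement of $(-\nu_1,\dots,-\nu_m)$. For $\G=\G_{\refl}$ we also require $m$ to be odd. Its \emph{cost} is $D(\nu_1)+\dots+D(\nu_m)$. The \emph{resonance index} $\kappa$ is the least cost of a resonance, with $\kappa=\infty$ if there is none.
\end{definition}

Every resonance has length at least three. The minimum is attained, because only finitely many tuples have cost below a given bound.

\begin{theorem}[Validity]\label{thm:valid}
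Let Assumption~\ref{ass:model} and one of the following conditions hold:
\begin{itemize}
\item[\rm(S1)] $f\le Cw$ and $\kappa>1$;
\item[\rm(S2)] $f\in L^{3/2}(\T)$;
\item[\rm(S3)] $\sum_j|r(j+1)-2r(j)+r(j-1)|<\infty$.
\end{itemize}
Then $\bm\Sigma=\lim_n\mathrm{Cov}(\sqrt n\,\bm Q\hat p_n)$ exists, $\hat{\bm\Sigma}_n\to\bm\Sigma$ in probability, and
\[
n\hat D_2(\G)\xrightarrow{\mathcal D}1-\|p\|^2-\|\bm W\|^2,\qquad \bm W\sim\mathcal N(\bm0,\bm\Sigma).
\]
If $\bm\Sigma\ne\bm0$, the rejection probability tends to $\alpha$. We have $\bm\Sigma\ne\bm0$ whenever $X_t$ is a strictly increasing function of $Y_t$ and $f>0$ almost everywhere.
\end{theorem}

\subsection{Lower Bounds}
Suppose now that $\kappa\le1$, and fix a resonance of cost $\kappa$, of length $m$. Proposition~\ref{prop:nonzero} in Appendix~\ref{app:A} attaches to it an explicit set $\mathcal E\subset(-1,1)$. This set is empty for odd $m$ and has at most $m/2-2$ elements for even $m$. In particular, it is empty for $m=4$. Put
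\[
\ell(x)=x^{1-\kappa}\quad\text{if }\kappa<1,\qquad \ell(x)=\log x\quad\text{if }\kappa=1 .
\]

\begin{theorem}[Failure under $\mathcal H_0$]\label{thm:fail}
Let $X=Y$, $f\asymp w$, $\kappa\le1$ and $\varrho\notin\mathcal E$. Then $T_n/\ell(n)$ and $\ell(n)/T_n$ are both $\mathcal O_\PP(1)$, so $n\hat D_2(\G)\to-\infty$ in probability. The rejection probability tends to one if $\kappa<1$, and also if $\kappa=1$ and $\log\gamma_n=o(\log n)$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $w$ and $\G$. The rejection probability tends to $\alpha$ for every Gaussian series with $f\asymp w$ and every admissible bandwidth if and only if $\kappa>1$.
\end{corollary}

Larger critical values restore the level at the expense of power. The next result shows that no other statistic avoids this expense. Fix $L\ge0$, and let $\mathcal A_L$ be the class of all sequences $X_t=\Theta_t(Y_{t-L},\dots,Y_t)$ with measurable $\Theta_t$. It contains nonlinear filters of $Y$, as well as $Y$ plus any deterministic seasonal profile. Define
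\[
\Delta_n(X)=\|\bm Q\,\E\hat p_n\|^2 ,
\]
which equals $-D_2(\G)$ when $X$ is stationary.

\begin{theorem}[Optimal detection rate]\label{thm:minimax}
Let $f\asymp w$, $\kappa<1$, $\varrho\notin\mathcal E$ and $\epsilon>0$. There are constants $c_0,C_0,B>0$, depending on $f,\G,d,L,\epsilon$, such that the following holds for all large $n$.
\begin{itemize}
\item[\rm(a)] There is a deterministic trigonometric polynomial $s=(s_t)$ with frequencies in $\Lambda$ such that $\Delta_n(Y+s)\ge c_0n^{-\kappa}$, while the laws of the first $n+d-1$ values of $Y$ and of $Y+s$ are within total variation distance $\epsilon$. Hence any test with level $\alpha$ at $Y$ has power at most $\alpha+\epsilon$ against $Y+s$.
\item[\rm(b)] The rule ``reject when $T_n>Bn^{1-\kappa}$'' has level at most $\epsilon$ at $Y$. It has power at least $1-\epsilon$ against every $X\in\mathcal A_L$ with $\Delta_n(X)\ge C_0n^{-\kappa}$.
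\end{itemize}
If instead {\rm(S1)} or {\rm(S2)} holds, then {\rm(b)} is true with $\kappa$ replaced by $1$.
\end{theorem}

Part (a) applies to tests that use the numerical observations and know $f$. The last statement shows that the loss comes from the resonance: when $\kappa>1$, a squared asymmetry of order $1/n$ suffices in the same class of alternatives.

\begin{remark}
If the poles are rational multiples of $2\pi$, the alternative in (a) can be made stationary and ergodic. Indeed, $s$ then has a period that does not depend on $n$, and we may shift it by an independent uniform element of that period. This changes $\E\hat p_n$ by $\mathcal O(1/n)$, and the total variation bound is proved for all shifts.
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph*{Setting A (one cycle)}
Let the nonzero poles be $\pm\omega$, where $0<\omega<\pi$, with exponent $D$. This includes the long-memory Gegenbauer processes of \cite{GZW}. A pole at zero may be added without effect. A tuple with $n_+$ entries $\omega$ and $n_-$ entries $-\omega$ is a resonance exactly when $n_+\ne n_-$ and $(n_+-n_-)\omega=0$ in $\T$, with $n_+-n_-$ odd in the case of $\G_{\refl}$. Thus $\kappa=\infty$ for irrational $\omega/2\pi$. For $\omega/2\pi=a/q$ in lowest terms we get $\kappa=qD$, except that $\kappa=\infty$ for $\G_{\refl}$ and even $q$. Theorems~\ref{thm:valid} and~\ref{thm:fail} now give Table~\ref{tab}. Its middle column is Thomae's function, which is discontinuous at every rational point.

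\paragraph*{Setting B (seasonal fractional integration)}
Let $X=Y$ and $f(\lambda)\asymp|1-e^{iq\lambda}|^{-2\delta}$, with period $q\ge3$ and $0<\delta<1/2$. The poles are the multiples of $2\pi/q$, all with exponent $1-2\delta$. The triple $\frac{2\pi}q(1,1,-2)$ is a resonance, so $\kappa=3(1-2\delta)$ and $\mathcal E=\emptyset$. For all three partitions, and whatever the period, the rejection probability tends to $\alpha$ if $\delta<1/3$ and to one if $\delta>1/3$.

Here $f\in L^u$ exactly when $2\delta u<1$. Hence the exponent $3/2$ in (S2) cannot be replaced by any smaller one.

\paragraph*{Setting C (memory at frequency zero)}
Condition (S3) holds whenever $r$ is convex on $\{0,1,\dots\}$, for instance for $r(j)=1/\log(e+|j|)$. Condition (S1) holds whenever $f\le Cw$ and $\Lambda\subset\{0,\pi\}$. In both cases Theorem~\ref{thm:valid} applies to the reversibility test for every $\Theta$ that produces no ties. An example is the long-memory stochastic volatility model $X_t=e^{Y_t}\varepsilon_t$ of \cite{BCL}, with continuously distributed noise independent of $Y$.

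\section{Outlook and Discussion}\label{sec:out}
For Gaussian series with finitely many poles of power order, $\kappa=1$ is the exact boundary of the theory in \cite{BMR}. Several finer questions remain. We have not identified the limit law of $T_n/\ell(n)$, the limiting size at $\kappa=1$ for polynomial bandwidths, or the behavior for $\varrho\in\mathcal E$. The critical value in Theorem~\ref{thm:minimax}(b) depends on $f$, and a data-driven version would be useful. Finally, all limits are taken for a fixed process. We claim no uniformity as an irrational frequency approaches a rational one.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
Appendix~\ref{app:A} analyzes the Hermite expansion of a contrast. Appendix~\ref{app:B} deduces the results of Section~\ref{sec:main}.

\section{Auxiliary Results}\label{app:A}

We use standard facts on Wick products and Wiener chaos; see \cite{J}. Realize $Y$ as a two-sided moving average of i.i.d.\ standard normal variables $(\eta_t)$, with transfer function $a=\sqrt f$. For bounded measurable $h:\R^d\to\R$, the function $M_h(\bm x)=\E h(\bm Y_0+\bm x)$ is smooth. The component of $h(\bm Y_t)$ in the $m$th chaos is
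\begin{equation}\label{eq:wick}
h_m(\bm Y_t)=\frac1{m!}\sum_{j_1,\dots,j_m=0}^{d-1}\partial_{j_1}\cdots\partial_{j_m}M_h(\bm0)\;{:}\,Y_{t+j_1}\cdots Y_{t+j_m}\,{:}\,.
\end{equation}
We write $h_{>N}=\sum_{m>N}h_m$ and $\|h\|^2=\E h(\bm Y_0)^2$. With $\bm u_\lambda=(e^{ij\lambda})_{j=0}^{d-1}$, define the symmetric trigonometric polynomial
\[
K_m(\lambda_1,\dots,\lambda_m)=M_h^{(m)}(\bm0)[\bm u_{\lambda_1},\dots,\bm u_{\lambda_m}],
\]
where the $m$th derivative is extended to a complex multilinear form.

For $F\in L^1(\T^m)$, let $[F]$ be the density of the image of $F\,d\bm\lambda$ under $\bm\lambda\mapsto\sum\lambda_j$. Thus $[v_1\otimes\dots\otimes v_m]=v_1*\dots*v_m$. By the isometry for Wick products,
\begin{equation}\label{eq:spec}
(h_m(\bm Y_t))_t\quad\text{has spectral density}\quad \tfrac1{m!}\big[\,|K_m|^2f^{\otimes m}\big].
\end{equation}
More generally, for an even real $a'\in L^2(\T)$, let $U[a']$ be the right side of \eqref{eq:wick} with the same coefficients, but with $Y$ replaced by the moving average of $\eta$ with transfer function $a'$. Then
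\begin{equation}\label{eq:diff}
U[a']-U[a'']\quad\text{has spectral density}\quad\tfrac1{m!}\big[\,|K_m|^2\,|a'^{\otimes m}-a''^{\otimes m}|^2\big].
\end{equation}

\subsection{Which frequencies cancel}

A bounded $h$ is of \emph{reversal type} if $h(\bm y^{\rev})=-h(\bm y)$ almost everywhere, where $\bm y^{\rev}$ is $\bm y$ read backwards. It is of \emph{reflection type} if it depends only on the increments of $\bm y$ and $h(-\bm y)=-h(\bm y)$ almost everywhere. We call $h$ \emph{antisymmetric} if it is of reversal type and $\G\ne\G_{\refl}$, or of reflection type and $\G\ne\G_{\rev}$. Such functions are centered.

For every contrast $g$, the function $g\circ\Pi$ is a sum of at most two antisymmetric functions. This is immediate for $\G_{\rev}$ and $\G_{\refl}$. For $\G_{\Gau}$, split $g$ into its odd and even parts under reflection. The even part has sum zero on each orbit, so it is odd under reversal.

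The next lemma is a counterpart of the fact that a reversible series has a real bispectrum, which underlies the test of \cite{HR}.

\begin{lemma}\label{lem:cancel}
Let $h$ be antisymmetric and $\sum_j\lambda_j=0$. If $\bm\lambda$ is a rearrangement of $-\bm\lambda$, then $K_m(\bm\lambda)=0$. If $\bm\lambda\in\Lambda^m$ and $K_m(\bm\lambda)\ne0$, then $\sum_jD(\lambda_j)\ge\kappa$.
\end{lemma}

\begin{proof}
For reversal type, $M_h(\bm x^{\rev})=-M_h(\bm x)$ and $\bm u_\lambda^{\rev}=e^{i(d-1)\lambda}\bm u_{-\lambda}$. Hence $K_m(-\bm\lambda)=-K_m(\bm\lambda)$ when $\sum\lambda_j=0$, and the symmetry of $K_m$ gives the first claim. For the second, deleting the zero entries of $\bm\lambda$ leaves a resonance.

For reflection type, $M_h$ is odd and is constant in the direction $\bm u_0$. So $K_m(\bm\lambda)\ne0$ forces $m$ to be odd and all $\lambda_j$ to be nonzero. A tuple without zeros that is a rearrangement of its negative consists of pairs $\pm\lambda$ and copies of $\pi$. If its sum is zero, the number of these copies is even, and so is its length. Both claims follow.
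\end{proof}

For the converse we use two contrasts of short patterns, the up-down balance and the rotational asymmetry of \cite{Ba}.

\begin{proposition}\label{prop:nonzero}
For every resonance $\bm\nu$ of length $m$ there are a contrast $g$ and a set $\mathcal E\subset(-1,1)$, neither depending on $f$, such that $h=g\circ\Pi$ has $K_m(\bm\nu)\ne0$ whenever $\varrho\notin\mathcal E$. The set $\mathcal E$ is empty for odd $m$, and $|\mathcal E|\le m/2-2$ for even $m$.
\end{proposition}

\begin{proof}
Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and put $v=\mathrm{Var}(Y_1-Y_0)$.

\emph{Odd $m$.} Take $h(\bm y)=\sum_{l=0}^{d-2}\sgn(y_{l+1}-y_l)$. It is odd under reversal and under reflection, so it comes from a contrast for all three partitions. Direct differentiation gives
\begin{equation}\label{eq:odd}
K_m(\bm\lambda)=2\varphi_v^{(m-1)}(0)\prod_{j=1}^m(e^{i\lambda_j}-1)\sum_{l=0}^{d-2}e^{il(\lambda_1+\dots+\lambda_m)} .
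\end{equation}
This is nonzero at $\bm\nu$.

\emph{Even $m$.} Here $\G\neq\G_{\refl}$. Put $A=y_2-y_0$, $B=2y_1-y_0-y_2$ and
\[
\chi(y_0,y_1,y_2)=\sgn(A)\big(\sgn(A+B)-\sgn(A-B)\big).
\]
This function is odd in $A$ and odd in $B$. Reversal maps $(A,B)$ to $(-A,B)$, so $h(\bm y)=\sum_{l=0}^{d-3}\chi(y_l,y_{l+1},y_{l+2})$ comes from a contrast. Evaluated at $Y$, the variables $A$ and $B$ are independent, with variances $v_A=2v(1+\varrho)$ and $v_B=2v(1-\varrho)$.

Let $F(x,y)$ be the expectation of $\chi$ after $(A,B)$ is shifted by $(x,y)$. In the sense of distributions,
\[
(\partial_A\mp\partial_B)\big(\sgn(A)\sgn(A\pm B)\big)=\pm2\delta_0(A)\sgn(B).
\]
Hence $(\partial_A^2-\partial_B^2)\chi=4\delta_0'(A)\sgn(B)$, and for $l,j\ge0$,
\begin{equation}\label{eq:wave}
\partial_x^{2l+1}\partial_y^{2j+1}(\partial_x^2-\partial_y^2)F(0,0)=8\,\varphi_{v_A}^{(2l+2)}(0)\,\varphi_{v_B}^{(2j)}(0).
\end{equation}
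Put $z_j=e^{i\nu_j}$, so that $z_j\ne1$ and $\prod z_j=1$. The vector $(1,z,z^2)$ has $(A,B)=(z-1)(1+z,1-z)$. Therefore
\[
K_m(\bm\nu)=(d-2)\prod_j(z_j-1)\cdot P(\partial_x,\partial_y)F(0,0),\qquad P(x,y)=\prod_j\big((x+y)+z_j(x-y)\big).
\]
As $F$ is odd in $y$, we may replace $P$ by $P_-(x,y)=\frac12(P(x,y)-P(x,-y))$. From $\prod z_j=1$ we get
\[
P(x,-y)=\prod_j\big((x+y)+\bar z_j(x-y)\big).
\]
The multisets $\{z_j\}$ and $\{\bar z_j\}$ differ, so $P_-\ne0$. Moreover, $P_-$ is homogeneous of degree $m$, is odd in each variable, and vanishes at $(1,1)$. Thus
\[
P_-(x,y)=(x^2-y^2)\sum_{l+j=m/2-2}b_j\,x^{2l+1}y^{2j+1},
\]
where the $b_j$ depend only on $\bm\nu$ and are not all zero. Now use \eqref{eq:wave} and $\varphi_v^{(2j)}(0)=(-1)^j(2j-1)!!\,v^{-j}\varphi_v(0)$, with $(-1)!!=1$. They show that $K_m(\bm\nu)$ is a nonzero multiple of
\[
\sum_{j=0}^{m/2-2}b_j\,(m-2j-3)!!\,(2j-1)!!\,\Big(\frac{1+\varrho}{1-\varrho}\Big)^j .
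\]
Let $\mathcal E$ be the set of $\varrho\in(-1,1)$ at which this sum vanishes. It has at most $m/2-2$ elements.
\end{proof}

\subsection{Bounds on the chaos components}

\begin{lemma}\label{lem:env}
Let $h$ be antisymmetric and $m\ge1$. Let $\mathcal R_m$ be the set of $\bm\nu\in\Lambda^m$ with $\sum\nu_j=0$ and $\sum D(\nu_j)\ge\kappa$. There is $\delta>0$ such that, for $|\sum\lambda_j|\le\delta$,
\begin{equation}\label{eq:env}
|K_m(\bm\lambda)|^2\prod_lw(\lambda_l)\le C\sum_{j=1}^m\prod_{l\ne j}w(\lambda_l)+C\sum_{\bm\nu\in\mathcal R_m}\prod_lw_{\nu_l}(\lambda_l).
\end{equation}
For $m\le2$ we also have $|K_m(\bm\lambda)|\le C|\sum\lambda_j|$ on all of $\T^m$.
\end{lemma}

\begin{proof}
Choose $\delta$ so that every nonzero sum of $m$ poles has distance at least $2\delta$ from $0$. Expand the product on the left. Terms that contain a factor $1$ are covered by the first sum. The other terms have the form $|K_m|^2\prod_lw_{\nu_l}(\lambda_l)$ with $\bm\nu\in\Lambda^m$.

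If $\sum\nu_l\ne0$, then $|\lambda_j-\nu_j|\ge\delta/m$ for some $j$, and the $j$th factor is bounded. If $K_m(\bm\nu)=0$, then $|K_m(\bm\lambda)|^2\le C\sum_j|\lambda_j-\nu_j|^2$, and $|\lambda_j-\nu_j|^2w_{\nu_j}(\lambda_j)$ is bounded. In both cases the first sum covers the term. In the remaining case $\bm\nu\in\mathcal R_m$, by Lemma~\ref{lem:cancel}.

The last statement holds because $K_m$ is Lipschitz and, by Lemma~\ref{lem:cancel}, $K_1(0)=K_2(\lambda,-\lambda)=0$.
\end{proof}

Part (i) of the next lemma is a form of Lemma 1 in \cite{A94}.

\begin{lemma}\label{lem:tail}
{\rm(i)} Let $f\in L^u$ for some $u>1$. For any window length there are $N_0\ge1$ and a summable sequence $(c_t)_{t\in\mathbb Z}$ such that, for all bounded $h,h'$ and all $N\ge N_0$,
\[
|\E\,h_{>N}(\bm Y_0)h'_{>N}(\bm Y_t)|\le c_t\,\|h_{>N}\|\,\|h'_{>N}\| .
\]
{\rm(ii)} Under {\rm(S3)}, the same holds when $h=h'$ is antisymmetric.
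\end{lemma}

\begin{proof}
Let $H$ be the span of $Y_0,\dots,Y_{d-1}$ in $L^2(\PP)$. Define the operator $A_t$ on $H$ by letting $\langle A_tx,y\rangle$ be the covariance of $x$ with the shift of $y$ by $t$. Then $\|A_t\|\le1$ and $\|A_t\|\le C\max_{|j|<d}|r(t+j)|$. Identify $h_m$ isometrically with a symmetric tensor in $H^{\otimes m}$. Then
\[
\E\,h_m(\bm Y_0)h'_m(\bm Y_t)=\langle A_t^{\otimes m}h_m,h_m'\rangle,
\]
and components of different orders are uncorrelated.

(i) We may assume $u\le2$. The Hausdorff--Young inequality gives $\sum_j|r(j)|^{u/(u-1)}<\infty$. Take $N_0\ge u/(u-1)$ and $c_t=\|A_t\|^{N_0}$.

(ii) Let $R$ be the orthogonal projection of $H$ onto the span of the increments, and let $e$ be a unit vector orthogonal to that span. Then $e$ is proportional to $\bm1^\top\mathrm{Cov}(\bm Y_0)^{-1}\bm Y_0$, which is unchanged when the window is reversed. So $\E[h(\bm Y_0)\mid e]=0$ for reversal type. The same holds for reflection type, since $e$ is independent of the increments. Thus $h_m\perp e^{\otimes m}$, and we have the orthogonal decomposition
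\[
h_m=\sum_{j=1}^mh_{m,j},\qquad h_{m,j}=\big((I-R)^{\otimes(j-1)}\otimes R\otimes I^{\otimes(m-j)}\big)h_m .
\]
The tensor $h_{m,j}$ is fixed by $R$ acting in position $j$. Treating the pairs $(h_{m,j},h_{m,l})$ with $j=l$ and with $j\ne l$ separately, we obtain
\[
|\langle A_t^{\otimes m}h_m,h_m\rangle|\le\big(\|RA_tR\|+m\|A_t\|^{m-2}\|RA_t\|\,\|A_tR\|\big)\|h_m\|^2 ,
\]
where the second term is absent for $m=1$. For all but finitely many $t$ we have $\|A_t\|\le1/2$, and then $m\|A_t\|^{m-2}\le2$ for all $m\ge2$. For the other $t$ we take $c_t=1$.

Up to constants, $\|RA_tR\|$ is bounded by the largest second difference of $r$ within distance $d$ of $t$, so it is summable. Likewise $\|RA_t\|$ and $\|A_tR\|$ are bounded by first differences. By (S3), $|e^{i\lambda}-1|^2f$ is bounded, so $(e^{i\lambda}-1)f\in L^2$. The first differences are therefore square summable, which completes the proof.
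\end{proof}

\subsection{Approximation by finitely dependent sequences}

Consider centered, square integrable sequences $U=(U_t)$ obtained by applying a fixed function to the shifts of the i.i.d.\ sequence $(\eta_t,\varepsilon_t)$. Let $\mu_U$ be the spectral measure of $U$, and define
\[
V_x(U)=\int_\T\frac{x}{1+x^2|\lambda|^2}\,\mu_U(d\lambda),\qquad\|U\|_*^2=\limsup_{x\to\infty}V_x(U).
\]
Both $V_x^{1/2}$ and $\|\cdot\|_*$ satisfy the triangle inequality. The region $|\lambda|>\delta$ contributes $\mathcal O(1/x)$ to $V_x$. Hence
\begin{equation}\label{eq:star}
\|U\|_*^2\le b\quad\text{if $\mu_U$ has a density bounded by $b$ near }0 .
\end{equation}
Call $U$ \emph{local} if $U_0$ depends on finitely many $(\eta_t,\varepsilon_t)$ and has a finite fourth moment. Call it \emph{regular} if it is a $\|\cdot\|_*$-limit of local sequences. Regular sequences form a vector space that is closed under such limits. Let $\hat\Sigma_n(U)$ denote \eqref{eq:hac} with $U_t$ in place of $\bm Z_t$.

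\begin{lemma}\label{lem:approx}
For $1\le\gamma_n\le n$,
\begin{equation}\label{eq:V}
c\,n\,\mu_U\{|\lambda|\le1/n\}\le\frac1n\E\Big(\sum_{t=1}^nU_t\Big)^2\le CV_n(U),\qquad\E\hat\Sigma_n(U)\le CV_{\gamma_n}(U).
\end{equation}
If $U$ is regular, then $\tau^2=\lim n^{-1}\E(\sum_{t=1}^nU_t)^2$ exists, $n^{-1/2}\sum_{t=1}^nU_t\xrightarrow{\mathcal D}\mathcal N(0,\tau^2)$, and $\hat\Sigma_n(U)\to\tau^2$ in probability.
\end{lemma}

\begin{proof}
For $x\ge1/2$, the Poisson kernel $\mathcal P_x(\lambda)=\sum_je^{-|j|/x}e^{ij\lambda}$ is comparable to $x/(1+x^2|\lambda|^2)$. The Fej\'er kernel $\mathcal F_n(\lambda)=n^{-1}|\sum_{t=1}^ne^{it\lambda}|^2$ is at most $C\mathcal P_n(\lambda)$, and is at least $cn$ for $|\lambda|\le1/n$. This gives the first two inequalities. Next,
\begin{equation}\label{eq:psd}
\hat\Sigma_n(U)=\int_\R\frac1n\Big|\sum_{t=1}^nU_te^{it\xi/\gamma_n}\Big|^2\psi(\xi)\,d\xi .
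\end{equation}
Its expectation is the $\mu_U$-integral of
\[
\int_\R\mathcal F_n(\lambda+\xi/\gamma_n)\psi(\xi)\,d\xi\le C\int_\R\frac{\mathcal P_n(\lambda+\xi/\gamma_n)}{\pi(1+\xi^2)}\,d\xi=C\mathcal P_x(\lambda),\qquad\frac1x=\frac1n+\frac1{\gamma_n}.
\]
Since $\gamma_n/2\le x\le\gamma_n$, the third inequality follows.

Suppose that $U$ is local. The central limit theorem for finitely dependent sequences applies. Also $\E\hat\Sigma_n(U)\to\tau^2$, because $k$ is continuous and $k(0)=1$. Expanding the variance into covariances and fourth cumulants gives
\[
\mathrm{Var}\,\hat\Sigma_n(U)\le\frac Cn\sum_{|j|<n}|k(j/\gamma_n)| .
\]
This tends to zero, because $k$ vanishes at infinity and $\gamma_n/n\to0$.

Now let $U$ be regular and let $U'$ be local. By \eqref{eq:V}, the $L^2$ distance between their normalized sums has upper limit at most $C\|U-U'\|_*$. By \eqref{eq:psd}, $\hat\Sigma_n^{1/2}$ is a seminorm, so the same bound holds for the $L^2$ distance between $\hat\Sigma_n(U)^{1/2}$ and $\hat\Sigma_n(U')^{1/2}$. Letting $\|U-U'\|_*\to0$ transfers all three conclusions to $U$.
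\end{proof}

\begin{proposition}\label{prop:reg}
If $h$ is antisymmetric and one of {\rm(S1)--(S3)} holds, then $(h(\bm Y_t))_t$ is regular.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:tail} applies under each condition. It shows that $(h_{>N}(\bm Y_t))_t$ has a spectral density bounded by $C\|h_{>N}\|^2$, which tends to zero. By \eqref{eq:star} it suffices to treat a single component $h_m$. For $m\le2$, Lemma~\ref{lem:env} and \eqref{eq:spec} give $V_x=\mathcal O(1/x)$, so the component has seminorm zero. Let $m\ge3$.

\emph{Step 1: domination.} Call a product $v_1\otimes\dots\otimes v_m$ of nonnegative functions \emph{tame} if $v_j\in L^{u_j}$ for exponents $u_j\in[1,\infty]$ with $\sum_j(1-1/u_j)\ge1$. Young's inequality then gives
\begin{equation}\label{eq:young}
\|v_1*\dots*v_m\|_\infty\le\prod_j\|v_j\|_{u_j}.
\end{equation}
A product of integrable functions is tame as soon as one factor is bounded. We claim that $|K_m|^2f^{\otimes m}$ is bounded by a finite sum of tame products on some strip $|\sum\lambda_j|\le\delta$.

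Under (S1) this follows from \eqref{eq:env}, since $w_\nu\in L^u$ whenever $1-1/u<D(\nu)$, and $\kappa>1$. Under (S2), $f^{\otimes m}$ is itself tame. Under (S3), $|\lambda|^2f(\lambda)$ is bounded, and $|K_m(\bm\lambda)|^2\le C\sum_j|\lambda_j|^2$ because $K_m(\bm0)=0$. This proves the claim.

\emph{Step 2: truncation.} Let $\iota_b$ be the indicator of $\{f>b\}$, and put $a_b=a(1-\iota_b)$. Then
\[
|a^{\otimes m}-a_b^{\otimes m}|^2\le f^{\otimes m}\sum_j\iota_b(\lambda_j).
\]
By \eqref{eq:diff} and Step 1, the spectral density of $U[a]-U[a_b]$ is bounded on $[-\delta,\delta]$ by finitely many terms $v_1*\dots*(\iota_bv_j)*\dots*v_m$, each coming from a tame product. Each term tends to zero uniformly as $b\to\infty$. For $u_j<\infty$ this follows from \eqref{eq:young} and dominated convergence. For $u_j=\infty$ the term is at most $C\,\iota_b*v$, where $v\in L^1$ is the convolution of the other factors. This is an integral of $v$ over a set whose measure tends to zero. Hence $\|U[a]-U[a_b]\|_*\to0$.

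\emph{Step 3: smoothing.} Fix $b$, and let $a'$ be a Fej\'er mean of $a_b$. Then $U[a']$ is local. Both $a_b$ and $a'$ are bounded by $\sqrt b$, so
\[
|a_b^{\otimes m}-a'^{\otimes m}|^2\le C_b\sum_j|a_b-a'|^2(\lambda_j).
\]
By \eqref{eq:diff}, the spectral density of $U[a_b]-U[a']$ is at most $C_b\|a_b-a'\|_2^2$. This can be made arbitrarily small.
\end{proof}

\section{Proofs}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We show that $g^\top\bm Z_t=g(\Pi(\bm X_t))$ is regular for every contrast $g$. If $X_t$ is a strictly increasing function of $Y_t$, then $\Pi(\bm X_t)=\Pi(\bm Y_t)$ and Proposition~\ref{prop:reg} applies.

Otherwise $\G=\G_{\rev}$. Write $g(\Pi(\bm X_t))=F(\bm Y_t,\bm\varepsilon_t)$ and $h(\bm y)=\E F(\bm y,\bm\varepsilon_0)$. Ties have probability zero and $\bm\varepsilon_0^{\rev}$ has the law of $\bm\varepsilon_0$. So $h$ is of reversal type, and $h(\bm Y_t)$ is regular. It remains to treat $U_t=F(\bm Y_t,\bm\varepsilon_t)-h(\bm Y_t)$. For a bounded continuous $F'$ and a finite moving average $Y'$ of $\eta$, the sequence
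\[
U'_t=F'(\bm Y'_t,\bm\varepsilon_t)-\E[F'(\bm Y'_t,\bm\varepsilon_t)\mid\eta]
\]
is local. Given $\eta$, the sequence $U-U'$ is centered and $(d-1)$-dependent. Its covariances therefore vanish from lag $d$ on, and its spectral density is at most
\[
(2d-1)\,\E\big(F(\bm Y_0,\bm\varepsilon_0)-F'(\bm Y'_0,\bm\varepsilon_0)\big)^2 .
\]
Choosing first $F'$ and then $Y'$ makes this arbitrarily small. So $U$ is regular.

Lemma~\ref{lem:approx}, polarization and the Cram\'er--Wold device now give the existence of $\bm\Sigma$, the consistency of $\hat{\bm\Sigma}_n$, and $\sqrt n\,\bm Q\hat p_n\xrightarrow{\mathcal D}\bm W$. The series $X$ is a shift-equivariant function of an i.i.d.\ sequence, hence ergodic, so $S_n^d\to\|p\|^2$. The limit law follows from \eqref{eq:T}. If $\bm\Sigma\ne\bm0$, the distribution function of $\|\bm W\|^2$ is continuous, and is strictly increasing on $(0,\infty)$. Hence $c_\alpha$ is continuous at $\bm\Sigma$, and the rejection probability tends to $\alpha$.

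For the last claim, take the contrast in \eqref{eq:odd} and put $\tilde f=|e^{i\lambda}-1|^2f$. Near $0$, its third chaos has spectral density at least $c\,\tilde f^{*3}\ge c\min(\tilde f,1)^{*3}$. The last function is continuous and positive if $f>0$ almost everywhere. The first inequality in \eqref{eq:V} gives $\bm\Sigma\ne\bm0$.
\end{proof}

We shall use the inequality of Carbery and Wright \cite[Theorem 8]{CW}. If $P\neq0$ is a real polynomial of degree at most $N$ in a finite Gaussian vector, then for all $x>0$,
\begin{equation}\label{eq:CW}
\PP\big(|P|\le x(\E P^2)^{1/2}\big)\le CNx^{1/N},
\end{equation}
with an absolute constant $C$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
We need a standard convolution estimate. Let $D_1,\dots,D_m\in(0,1)$ have sum $b$, and let $0<\delta\le\pi$. Near $0$, the convolution of the functions $|\lambda|^{D_j-1}\mathbf 1\{|\lambda|\le\delta\}$ has exact order
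\begin{equation}\label{eq:conv}
|\lambda|^{b-1}\ \text{ if }b<1,\qquad\log(1/|\lambda|)\ \text{ if }b=1,\qquad1\ \text{ if }b>1 .
\end{equation}
For two factors this follows by rescaling the variable of integration by $|\lambda|$. The general case follows by induction.

\emph{Upper bound.} Let $h$ be antisymmetric, and fix $N\ge N_0$ as in Lemma~\ref{lem:tail}(i). The component $h_{>N}$ has a bounded spectral density. For each of the finitely many other components, use \eqref{eq:spec}, \eqref{eq:env} and \eqref{eq:conv}. Near $0$ they bound the spectral density by $C|\lambda|^{\kappa-1}$ if $\kappa<1$, and by $C\log(1/|\lambda|)$ if $\kappa=1$. Hence $V_x\le C\ell(x)$ for $x\ge2$. Each coordinate of $\bm Z_t$ is a sum of at most two antisymmetric functions of $\bm Y_t$. So \eqref{eq:V} gives, for large $n$,
\begin{equation}\label{eq:upper}
\E T_n\le C\ell(n),\qquad\E\tr\hat{\bm\Sigma}_n\le C\ell(\gamma_n).
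\end{equation}

\emph{Lower bound.} Let $\bm\nu$ be the fixed resonance of cost $\kappa$ and length $m$. Take $g$ and $h=g\circ\Pi$ from Proposition~\ref{prop:nonzero}. On a neighborhood of $\bm\nu$,
\[
|K_m|^2f^{\otimes m}\ge c\,w_{\nu_1}\otimes\dots\otimes w_{\nu_m}.
\]
By \eqref{eq:spec}, \eqref{eq:conv} and the first inequality in \eqref{eq:V}, it follows that $\E(\sum_{t=1}^nh_m(\bm Y_t))^2\ge cn\ell(n)$.

Fix $N\ge\max(m,N_0)$ and write $n^{-1/2}\sum_{t=1}^nh(\bm Y_t)=P_n+R_n$, where $P_n$ collects the components of order at most $N$. Orthogonality gives $\E P_n^2\ge c\ell(n)$, and Lemma~\ref{lem:tail} gives $\E R_n^2\le C$. By \eqref{eq:CW} and Chebyshev's inequality,
\[
\limsup_n\PP\big(|P_n+R_n|\le x\,\ell(n)^{1/2}\big)\le Cx^{1/N}\qquad(x>0).
\]
Since $g=\bm Qg$, we have $\|g\|^2T_n\ge(P_n+R_n)^2$. Thus $\ell(n)/T_n=\mathcal O_\PP(1)$.

\emph{Rejection.} Markov's inequality gives $c_\alpha(\hat{\bm\Sigma}_n)\le\alpha^{-1}\tr\hat{\bm\Sigma}_n$, which is $\mathcal O_\PP(\ell(\gamma_n))$ by \eqref{eq:upper}. In both stated cases $\ell(\gamma_n)/\ell(n)\to0$. Hence $c_\alpha(\hat{\bm\Sigma}_n)/T_n\to0$ in probability.
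\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For $\kappa>1$ apply Theorem~\ref{thm:valid}. Let $\kappa\le1$. For $b\ge0$, the densities $w+b$ and $w+b(1+\cos\lambda)$ are comparable to $w$. Along these two families $\varrho$ is continuous, has the same value at $b=0$, and tends to $-1/2$ and to $0$, respectively, as $b\to\infty$. So some member has $\varrho\notin\mathcal E$. Apply Theorem~\ref{thm:fail} to it with $\gamma_n=\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Take $\bm\nu$, $g$ and $h$ as in the lower bound above. For $\theta>0$ and $\bm\phi\in\T^m$, set
\[
s_t(\bm\phi)=\sum_{j=1}^mb_j\cos(\nu_jt+\phi_j),\qquad b_j=\theta\,n^{-D(\nu_j)/2}.
\]

We first show that this signal is hard to detect, whatever the phases. At frequency zero the estimate is classical \cite{Ad}. Let $n'=n+d-1$, and let $\bm\Gamma$ be the covariance matrix of $(Y_1,\dots,Y_{n'})$. For $\bm x\in\R^{n'}$ put $\hat x(\lambda)=\sum_tx_te^{it\lambda}$. Then $\bm x^\top\bm\Gamma\bm x=\int|\hat x|^2f$ and
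\[
\hat x(\nu)=\int\hat x(\lambda)\sum_{t=1}^{n'}e^{it(\nu-\lambda)}\,d\lambda .
\]
For $\nu\in\Lambda$, the Cauchy--Schwarz inequality and $f\ge cw_\nu$ give
\[
|\hat x(\nu)|^2\le C\,\bm x^\top\bm\Gamma\bm x\int\min(n,|\lambda|^{-1})^2\,|\lambda|^{1-D(\nu)}\,d\lambda\le Cn^{D(\nu)}\,\bm x^\top\bm\Gamma\bm x .
\]
The vector $\bm y=(\cos(\nu t+\phi))_{t=1}^{n'}$ satisfies $|\bm x^\top\bm y|\le|\hat x(\nu)|$. Taking $\bm x=\bm\Gamma^{-1}\bm y$ yields $\bm y^\top\bm\Gamma^{-1}\bm y\le Cn^{D(\nu)}$. By the triangle inequality, $(s_t(\bm\phi))_{t=1}^{n'}$ has $\bm\Gamma^{-1}$-norm at most $C\theta$. The Kullback--Leibler divergence between the two Gaussian laws is half the square of this norm. By Pinsker's inequality we can fix $\theta$ so that their total variation distance is at most $\epsilon$ for all $n$ and $\bm\phi$.

We next choose the phases. Write $\bm s_t=(s_t,\dots,s_{t+d-1})$, and consider the smooth function of the amplitudes
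\[
J(b_1,\dots,b_m)=\int_{\T^m}M_h(\bm s_0(\bm\phi))\,e^{-i(\phi_1+\dots+\phi_m)}\,d\bm\phi .
\]
It vanishes whenever some $b_j=0$, because $\bm s_0$ then does not depend on $\phi_j$. So $J$ is the integral of $\partial_1\cdots\partial_mJ$ over the box $\prod_j[0,b_j]$. Since $\bm s_0=\sum_jb_j\,\mathrm{Re}(e^{i\phi_j}\bm u_{\nu_j})$, we have $\partial_1\cdots\partial_mJ(\bm0)=2^{-m}K_m(\bm\nu)\ne0$. For large $n$, therefore,
\[
|J(b_1,\dots,b_m)|\ge c\,b_1\cdots b_m=c\,\theta^mn^{-\kappa/2}.
\]
Now $\bm s_t(\bm\phi)=\bm s_0(\bm\phi+t\bm\nu)$ and $\sum\nu_j=0$. So the integral defining $J$ is unchanged if $\bm s_0$ is replaced by $\bm s_t$. Averaging over $t$, we find $\bm\phi$ with
\[
\Big|\frac1n\sum_{t=1}^nM_h(\bm s_t(\bm\phi))\Big|\ge c\,\theta^mn^{-\kappa/2}.
\]
For $X=Y+s(\bm\phi)$, the left side equals $|g^\top\E\hat p_n|$, which is at most $\|g\|\Delta_n(X)^{1/2}$. This proves (a).

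(b) By \eqref{eq:upper} and Markov's inequality, the level at $Y$ is at most $C/B$. Let $X\in\mathcal A_L$ with $\Delta_n=\Delta_n(X)\ge C_0n^{-\kappa}$, and let $g$ be the unit vector in the direction of $\bm Q\,\E\hat p_n$. Each $g(\Pi(\bm X_t))$ is bounded by one and is a function of $(Y_{t-L},\dots,Y_{t+d-1})$. Apply Lemma~\ref{lem:tail}(i) with window length $d+L$ and $N=N_0$. It gives $g^\top\hat p_n=P+R$, where $P$ is a polynomial of degree at most $N$ in $Y$ and
\[
\E P^2\ge(\E P)^2=\Delta_n,\qquad\E R^2\le C/n .
\]
Neither $N$ nor $C$ depends on $X$. Since $T_n\ge n(P+R)^2$, inequality \eqref{eq:CW} gives
\[
\PP(T_n\le Bn^{1-\kappa})\le\PP\big(|R|>\sqrt B\,n^{-\kappa/2}\big)+\PP\big(|P|\le2\sqrt B\,n^{-\kappa/2}\big)\le\frac CB+C\Big(\frac B{C_0}\Big)^{1/(2N)} .
\]
Choose first $B$ and then $C_0$ large. This proves (b).

Under (S1) or (S2), Theorem~\ref{thm:valid} gives $\E T_n\le C$ at $Y$, and Lemma~\ref{lem:tail}(i) still applies. The same argument then works with $1$ in place of $\kappa$.
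\end{proof}

\end{document}
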